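# Swapping Variables with Few Measurements: When Correlations Help and When They Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SWAP algorithm of Vats and Baraniuk estimates the support of a $k$-sparse vector in $\mathbb R^p$ by exchanging one variable at a time. It was designed to tolerate correlated measurements. We ask whether well-chosen correlations can do more, and let it succeed with fewer measurements than a Gaussian matrix needs. For single swaps they cannot. We prove that for $k\ge4$, *every* matrix on which SWAP always finds the true support has $\Omega(k\log(p/k))$ rows, even without noise. This order is optimal, and the proof assumes nothing about conditioning, stability, or running time. For larger swaps, correlations do help. We construct matrices with $O(k\log p/\sqrt m+k\sqrt m)$ rows on which swapping $m$ variables at a time always succeeds. For a large constant $m$ and large $p$, this is fewer rows than $\ell_1$-minimization requires on any matrix. Finally, for $m\le k/6$ the saving is at most a factor $O(m\log^2k)$.

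## 1 Introduction

A $k$-sparse vector $\beta^*\in\mathbb R^p$ is determined by $2k$ generic linear measurements $y=X\beta^*$. Guarantees for general-purpose sparse regression algorithms ask for order $k\log(p/k)$. For $\ell_1$-minimization, the logarithm is known to be unavoidable, whatever the matrix.

The situation for local search is less clear. Vats and Baraniuk (2013) analyzed SWAP, which exchanges a selected variable for an unselected one as long as the least-squares loss decreases. SWAP sees only the subspaces spanned by sets of columns. It can succeed on matrices whose restricted eigenvalues are arbitrarily small (Section 4.4), so the usual packing arguments do not apply to it.

This paper studies the following question. *If the correlations among the columns are ours to choose, how few measurements does SWAP need?*

### 1.1 Traps: Overview

A *trap* is an incorrect support that no swap improves. SWAP succeeds from every initialization exactly when there are no traps. Vats and Baraniuk also proposed $\mathrm{SWAP}^m$, which exchanges $m$ variables at once, but did not analyze it. The two algorithms give different answers to our question.

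- **(P1)** Correlations cannot help SWAP by more than a constant factor. A matrix without traps has $\Omega(k\log(p/k))$ rows. Even excluding the traps that miss at most $d\ge4$ true variables takes $k+\Omega(d\log(p/d))$ rows (Theorem 3).
- **(P2)** Correlations do help $\mathrm{SWAP}^m$. For large $p$ and $m\le k/6$, the best matrix saves a factor between $\Omega(\sqrt m)$ and $O(m\log^2k)$ (Theorems 4 and 5).

### 1.2 Related Work

If $\ell_1$-minimization recovers all $k$-sparse vectors from $n$ measurements, then $n=\Omega(k\log(p/k))$ (Linial and Novik, 2006; Foucart et al., 2010). The same bound holds for any decoder with an $\ell_1/\ell_1$ approximation guarantee (Cohen et al., 2009; Do Ba et al., 2010). These results use the null space property or stability, and neither is assumed here. Some property of the decoder must enter, since Prony's method recovers from $2k$ Vandermonde measurements.

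Single-swap methods succeed under the restricted isometry property (Jain et al., 2011; Axiotis and Sviridenko, 2021). The closest negative result is that of Gamarnik and Zadik (2017). For independent Gaussian entries and a range of parameters, they exhibit a barrier to local search below order $k\log p$ samples. Their argument depends on the Gaussian distribution. Hardness results such as that of Lin et al. (2026) construct particular bad matrices. We know of no earlier lower bound for swap algorithms that holds for all matrices and exceeds the identifiability bound $2k$. Local minima under multiple swaps were studied by Hazimeh and Mazumder (2020).

Our proofs borrow several devices. The sign flip in Appendix B is the argument of Bang (1951), applied to a logarithmic objective of the kind used for plank and polarization problems (Ball, 2001). The final packing step follows the $\ell_1$ lower bounds. Our construction uses pieces with vanishing moments, as in multiwavelet bases (Alpert, 1993), and counts subtrees, as in model-based compressed sensing (Baraniuk et al., 2010). Kelner et al. (2021) used related hierarchical bases to precondition the Lasso. Unlike in model-based sensing, our signals are arbitrary sparse vectors, and the tree belongs to the matrix alone.

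## 2 Traps: Problem Formulation

We work under the following assumptions.

- **(A1)** The observations are $y=X\beta^*$. The support $S^*$ of $\beta^*$ has exactly $k$ elements, and $p\ge2k$.
- **(A2)** The matrix $X\in\mathbb R^{n\times p}$ is arbitrary, but one matrix must serve every $\beta^*$.

Write $\langle X_S\rangle$ for the span of the columns indexed by $S$. The loss is
$$\mathcal L(S)=\operatorname{dist}(y,\langle X_S\rangle)^2 .$$
Rescaling columns does not change these spans, so we impose no normalization. All norms are Euclidean.

An *$m$-neighbor* of a $k$-set $S$ is a $k$-set $S'$ with $|S'\setminus S|\le m$. The algorithm $\mathrm{SWAP}^m$ moves to the best $m$-neighbor as long as the loss strictly decreases. SWAP is the case $m=1$.

**Definition 1.** A $k$-set $S\ne S^*$ is an *$m$-trap* for $\beta^*$ if no $m$-neighbor has smaller loss. Its *number of errors* is $|S^*\setminus S|$. We say that $X$ has an $m$-trap if some $\beta^*$ does. Let $N_m(p,k)$ be the least number of rows of a matrix with no $m$-trap.

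An improving swap may bring in any column, active or not, and the path to $S^*$ may have any length.

Section 3 describes the two constructions behind our results. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 3 Traps: Detailed Description

### 3.1 Locating a Trap

The difficulty in proving (P1) is that any of the $p$ columns might offer an escape from a candidate trap. We deal with this by an extremal choice.

Fix a small set $J$ of variables. Among sparse vectors $v$ with a given product $\prod_{j\in J}|v_j|$, take one that minimizes $\|Xv\|$. Use one part of $v$, including $J$, as the signal and the rest as the current fit. By minimality, only a variable in $J$ can improve the fit.

If there are no traps, such an improvement exists. We convert it into a sparser vector that is almost as good as $v$. Thus extra variables cannot shorten $Xv$ by much. This forces the vectors $Xv$ arising from different sets $J$ to be far apart, which requires many dimensions.

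### 3.2 A Matrix for Swapping Several Variables

Let $p$ be a power of two, and place the variables at the leaves of a complete binary tree. Identify a node $x$ with its set of leaves, and let $\ell(x)$ be its depth. For an integer $r\ge1$, put $a_j=(1,j,\dots,j^{r-1})^T$. Any $r$ of these vectors are linearly independent. Define
$$X_j=\sum_{x\ni j}\varepsilon^{\ell(x)}G_xa_j, \tag{1}$$
where $\varepsilon>0$ is small and the matrices $G_x\in\mathbb R^{n\times r}$ have independent $N(0,1/n)$ entries.

All columns lie close to one $r$-dimensional subspace, so they are highly correlated. The children of a node matter for a sparse vector only if that node holds more than $r$ of its nonzero entries. Such nodes lie on $O(k/r)$ paths. As a result, the union bound involves $p^{O(k/r)}$ patterns instead of $\binom p{2k}$.

## 4 Theoretical Analysis of Traps

### 4.1 Exhaustive Search and Gaussian Matrices

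The following baselines are known. The second is implicit in Jain et al. (2011) and Axiotis and Sviridenko (2021). Appendix A gives a short proof.

**Proposition 2.** *We have $N_k(p,k)=2k$ and $N_1(p,k)\le Ck\log(p/k)$ for an absolute constant $C$.*

### 4.2 Two Important Parameters

For $0\le q\le k$, let $C_q=\{1,\dots,k-q\}$. For $J\subset\{k+1,\dots,p\}$, let
$$\mathcal V_J(q,a)=\{v\in\mathbb R^p:\ |\operatorname{supp}v\setminus(J\cup C_q)|\le q+a\}.$$
These vectors have at most $k+a$ nonzero entries outside $J$, with $k-q$ of the positions fixed in advance. The sets increase with $a$, and
$$\mathcal V_J(q,a)\subset\mathcal V_J(q+1,a)\subset\mathcal V_J(q,a+1). \tag{2}$$
Define
$$F_J(v)=\|Xv\|^2-\sum_{j\in J}\log v_j^2,\qquad \Phi_J(q,a)=\min_{v\in\mathcal V_J(q,a)}F_J(v),$$
$$g_j(q,a)=\max\{|v_j|:\ v\in\mathcal V_{\{j\}}(q,a),\ \|Xv\|\le1\}.$$
The extrema are attained when every $k+a+|J|$ columns are linearly independent.

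Both parameters measure how well given columns can be imitated by others. The absence of traps does not bound their values, but it does limit how fast they change with $a$.

### 4.3 Statement of the Main Results

- Theorem 3 determines the order of $N_1$ and also covers good initializations.
- Theorem 4 shows that larger swaps need fewer measurements.
- Theorem 5 limits that saving.

#### 4.3.1 Swapping One Variable

**Theorem 3.** *Let $4\le d\le k$. If $X$ has no $1$-trap with at most $d$ errors, then*
$$n\ \ge\ k+\frac{d\log(p/d)}{4000}.$$
*In particular, $N_1(p,k)=\Theta(k\log(p/k))$, uniformly over $k\ge4$ and $p\ge2k$.*

The proof is in Appendix B. Vats and Baraniuk's guarantee for initializations with $d$ errors contains a factor $\log\binom pd$, which enters through a union bound on the noise. Theorem 3 shows that under (A2), a term of this order is needed even with no noise.

#### 4.3.2 Swapping Several Variables

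**Theorem 4.** *There is an absolute constant $C$ such that, for all $m\ge1$,*
$$N_m(p,k)\ \le\ Ck\left(\frac{\log p}{\sqrt m}+\sqrt m\right).$$

The proof, in Appendix C, uses the matrix (1). When $p\ge\max\{k^2,2^m\}$, the bound is $O(k\log(p/k)/\sqrt m)$. For a large constant $m$, this falls below the lower bound for $\ell_1$-minimization. On these matrices, $\mathrm{SWAP}^m$ recovers every $k$-sparse vector from every initialization, while $\ell_1$-minimization fails on some vector under every rescaling of the columns.

#### 4.3.3 Limits on the Saving

**Theorem 5.** *There is an absolute constant $c>0$ such that, for $1\le m\le k/6$,*
$$N_m(p,k)\ \ge\ \frac{c\,k\log(p/k)}{m\log^2k}.$$

The proof is in Appendix D. Thus the dependence on $\log p$ persists even when a sixth of the support can be replaced in one step.

### 4.4 Example

Suppose that $X^TX=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^T$ with $0\le\alpha<1$. Let $D=S^*\setminus S$ and $s=\sum_{j\in D}\beta^*_j$. A Schur complement gives
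$$\mathcal L(S)=(1-\alpha)\left(\|\beta^*_D\|^2+\kappa s^2\right),\qquad \kappa=\frac{\alpha}{1-\alpha+k\alpha}<1 .$$
Consider swapping an inactive variable for $j\in D$. Summed over $j\in D$, the changes in the loss equal
$$-(1-\alpha)\left((1-\kappa)\|\beta^*_D\|^2+2\kappa s^2\right)<0 .$$
So $X$ has no traps, although its restricted eigenvalue $1-\alpha$ may be arbitrarily small. Theorem 3 therefore cannot be proved by first bounding that eigenvalue.

### 4.5 Discussion

**Remark 6 (Other Algorithms).** Theorem 3 applies to every method that keeps $k$ variables, exchanges one per step, and accepts only a decrease of the least-squares loss. The rule for choosing the swap is irrelevant.

**Remark 7 (Scope).** The lower bounds concern the worst signal and initialization. They do not say that a random initialization reaches a trap. Theorem 4 concerns exact data, and its matrices are too badly conditioned to tolerate appreciable noise.

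**Remark 8 (Remaining Gaps).** Theorem 3 does not cover $d=2,3$. It is false for $d=1$, where any matrix with every $k+1$ columns independent has no such trap. Theorems 4 and 5 leave the exponent of $m$ between $1/2$ and $1$.

## 5 Conclusions

SWAP tolerates strong correlations, but no choice of correlations improves the order of its measurement requirement. Gaussian matrices are optimal up to a constant factor. Larger swaps behave differently: a hierarchical correlation structure lets them trade computation for measurements and go below the limit for $\ell_1$-minimization. The exact rate of this trade remains open.

## Appendix A. Proof of Proposition 2

A $k$-trap is a set $S\ne S^*$ with zero loss. None exists if every $2k$ columns are independent, which is possible with $n=2k$. Lemma 10 gives the converse.

Next, suppose that $|\|Xv\|^2-\|v\|^2|\le\|v\|^2/4$ for all $2k$-sparse $v$. Gaussian matrices achieve this with $n=O(k\log(p/k))$, by Lemma 12(b) and a union bound.

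Given $S\neq S^*$, let $v$ be $\beta^*$ minus the least-squares fit on $S$. Pair the elements $j\in S^*\setminus S$ with the elements $i\in S\setminus S^*$, and put $u_j=v_je_j+v_ie_i$. Swapping $i$ for $j$ gives loss at most $\|X(v-u_j)\|^2$. Since $Xv\perp\langle X_S\rangle$,
$$\sum_j\left(\|X(v-u_j)\|^2-\|Xv\|^2\right)=-2\|Xv\|^2+\sum_j\|Xu_j\|^2\le-\tfrac32\|v\|^2+\tfrac54\|v\|^2<0 .$$
So some swap lowers the loss. ∎

## Appendix B. Proof of Theorem 3

By Lemma 10, every $k+d$ columns are independent, so $n-k\ge d$. Put $t=\lfloor(d+2)/6\rfloor$. Then $d/9\le t\le d/4$ and $6t-2\le d$. Below, $J$ ranges over the $t$-subsets of $\{k+1,\dots,p\}$.

The key inequality, proved in Section B.1, is
$$\Phi_J(q,a-1)\le\Phi_J(q,a)+16\qquad\text{for } t\le a\le q-t,\quad q\le 6t-2 . \tag{3}$$

**Iterating the inequality.** For $2t\le q<6t-2$, (2) and (3) give
$$\Phi_J(q+1,t-1)\ge\Phi_J(q,t)\ge\Phi_J(q,t-1)-16 .$$
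Use this to raise $q$ from $2t$ to $6t-2$. Then use (3) to raise $a$ from $t-1$ to $5t-2$. There are fewer than $8t$ steps, so
$$\Phi_J(6t-2,5t-2)\ge\Phi_J(2t,t-1)-128t . \tag{4}$$

Let $v^J$ attain $\Phi_J(2t,t-1)$. Optimality under scaling gives $\|Xv^J\|^2=t$. Optimality in the coordinates of $C_{2t}$ gives $Xv^J\perp\langle X_{C_{2t}}\rangle$. Outside $C_{2t}$, the vector $v^J$ has at most $4t-1$ nonzero entries, including all entries in $J$.

**Separation.** We claim that
$$|J\cap\operatorname{supp}v^{J'}|\le t/2\quad\Longrightarrow\quad\|Xv^J-Xv^{J'}\|\ge e^{-133}\sqrt t . \tag{5}$$
Write $v=v^J$, $v'=v^{J'}$ and $\|X(v-v')\|=\eta\sqrt t$. Any combination of $v$ and $v'$ has at most $(3t-1)+(4t-1)$ nonzero entries outside $J\cup C_{2t}$. It therefore lies in $\mathcal V_J(2t,5t-2)\subset\mathcal V_J(6t-2,5t-2)$. In particular, $v-v'$ is nonzero and $(k+d)$-sparse, so $\eta>0$.

Let $s$ be uniform on $[-1,1]$, and put
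$$u=\eta^{-1}(v-v')+sv .$$
Then $\|Xu\|^2\le4t$. For $j\in J$ we have $u_j/v_j=b_j+s$, where $b_j$ does not depend on $s$ and equals $1/\eta$ for at least $t/2$ indices.

For every real $b$,
$$\mathbb E\log|b+s|\ge\log\max\{1,|b|\}-1 .$$
Indeed, the expectation is smallest at $b=0$, where it equals $-1$. For $|b|\ge1$ it equals $\log|b|+\frac12\mathbb E\log(1-s^2/b^2)$, which is at least $\log|b|+\log2-1$. Hence
$$\mathbb E\,F_J(u)\le F_J(v)+3t+2t-t\log(1/\eta).$$
By (4), the left side is at least $F_J(v)-128t$. So $\log(1/\eta)\le133$, which proves (5).

**Packing.** Choose sets $J_1,J_2,\dots$ greedily, requiring $|J_l\cap\operatorname{supp}v^{J_h}|\le t/2$ for all $h<l$. Each chosen set excludes itself. Among all $t$-subsets, it excludes a fraction at most $2^t(4t/(p-k))^{t/2}$. The number of chosen sets is therefore at least
$$\left(\frac{p-k}{16t}\right)^{t/2}\ge\left(\frac p{8d}\right)^{t/2}.$$

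The vectors $Xv^{J_l}$ have norm $\sqrt t$ and are separated as in (5). They lie in a space of dimension $n-k+2t\le\frac32(n-k)$. By Lemma 12(a),
$$\frac t2\log\frac p{8d}\le134\cdot\frac32(n-k).$$
Since $t\ge d/9$, this gives $d\log(p/8d)\le3618(n-k)$. Adding $d\log8\le3(n-k)$ proves the bound. The statement about $N_1$ follows from the case $d=k$ and Proposition 2. ∎

### B.1 Proof of Equation (3)

Let $v$ attain $\Phi_J(q,a)$. If $v\in\mathcal V_J(q,a-1)$, there is nothing to prove. Otherwise the set $W=C_q\cup(\operatorname{supp}v\setminus J)$ has exactly $k+a$ elements.

**Optimality conditions.** Put $z=Xv$. Stationarity gives $z\perp\langle X_W\rangle$ and $z^TX_j=1/v_j$ for $j\in J$.

Let $h_j=\operatorname{dist}(X_j,\langle X_W\rangle)$. Flip the sign of $v_j$ and refit the coordinates in $W$. The logarithmic term is unchanged, and $\|Xv\|^2$ changes by $-4+4v_j^2h_j^2$. This change is nonnegative, so
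$$|z^TX_j|\le h_j\qquad(j\in J). \tag{6}$$

**The candidate trap.** For each $j\in J$, choose $i(j)\in W\setminus C_q$ to maximize $\operatorname{dist}(X_j,\langle X_{W\setminus i}\rangle)$ over $i\in W\setminus C_q$. Since $a\ge t$, there is a set $A\subset W\setminus C_q$ of size $a$ containing every $i(j)$.

Put $S=W\setminus A$. Then $|S|=k$, and $D=\operatorname{supp}v\setminus S=J\cup A$ has $t+a\le q$ elements. Choose $I\subset S\setminus C_q$ with $|I|=|D|$. Lemma 11 gives $i\in I$, $j\notin S$ and a vector $v'$ such that
$$\|Xv'\|<\|Xv\|,\qquad \operatorname{supp}v'\subset J\cup(W\setminus i)\cup\{j\},\qquad\operatorname{supp}(v'-v)\subset S\cup\{j\}.$$
If $j\notin J$, then $v'\in\mathcal V_J(q,a)$ and $v'_J=v_J$. This contradicts the minimality of $v$. Hence $j\in J$.

**The swap is short.** Put $\Delta=X(v'-v)$, $\gamma=v'_j-v_j$ and $H=\operatorname{dist}(X_j,\langle X_S\rangle)\ge h_j$. Then $\|\Delta\|\ge|\gamma|H$ and $z^T\Delta=\gamma z^TX_j$. From $\|z+\Delta\|<\|z\|$ and (6),
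$$\|\Delta\|^2<2|\gamma|h_j\le2\|\Delta\| .$$
So $\|\Delta\|<2$.

**Restoring coordinate $j$.** By the choice of $i(j)$, and because $S\subset W\setminus i(j)$,
$$\operatorname{dist}(X_j,\langle X_{W\setminus i}\rangle)\le\operatorname{dist}(X_j,\langle X_{W\setminus i(j)}\rangle)\le H .$$
So there is a vector $u$ supported on $(W\setminus i)\cup\{j\}$ with $u_j=-\gamma$ and $\|Xu\|\le|\gamma|H<2$.

The vector $v''=v'+u$ agrees with $v$ on $J$ and is supported on $J\cup(W\setminus i)$. Thus $v''\in\mathcal V_J(q,a-1)$. Moreover, $X(v''-v)$ lies in $\langle X_W\rangle$ and is therefore orthogonal to $z$. Consequently
$$F_J(v'')=F_J(v)+\|\Delta+Xu\|^2\le F_J(v)+16 .\qquad∎$$

## Appendix C. Proof of Theorem 4

Proposition 2 covers $m<170$ and $m\ge k$. Otherwise put $r=\lfloor\sqrt{m/170}\rfloor\ge1$, so that $k>6r$. We show that the matrix (1) has no $m$-trap for some $n=O(kr+(k/r)\log p)$.

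The improving neighbor will lie inside $S\cup S^*$. We may therefore round $p$ up to a power of two and delete the extra columns afterwards.

Define
$$M_xv=\sum_{j\in x}v_ja_j,\qquad \Lambda v=(\varepsilon^{\ell(x)}M_xv)_x .$$
We call $M_xv$ the *moments* of $v$ on $x$. The map $\Lambda$ is injective, and $X=G\Lambda$, where $G$ is the concatenation of the $G_x$. Set $\delta=10^{-3}$. In estimates involving $\varepsilon$, implied constants may depend on $p,k,r,G$, but never on $\varepsilon$ or the vectors.

### C.1 Sparse Inner Products Are Preserved

Let $|U|\le2k$. Call an internal node *busy* if it contains more than $r$ elements of $U$ and both of its children meet $U$. Let $\mathcal N(U)$ consist of the root and the children of busy nodes. Then $|\mathcal N(U)|\le4k$.

Let $v$ be supported on $U$, and let $x'$ be a child of a node $x$ that is not busy. If $|U\cap x|\le r$, the moments $M_xv$ determine $v$ on $x$. Otherwise $M_{x'}v\in\{0,M_xv\}$. In both cases $\|M_{x'}v\|=O(\|M_xv\|)$. So the part of $\Lambda v$ outside $\mathcal N(U)$ has norm $O(\varepsilon)\|\Lambda v\|$.

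The minimal nodes containing more than $r$ elements of $U$ are disjoint. Hence all busy nodes lie on at most $2k/r$ root-to-leaf paths. There are $p$ paths, and each has $p$ subsets of internal nodes. So $\mathcal N(U)$ takes at most $p^{4k/r}$ values.

By Lemma 12(b), for some $n=O(kr+(k/r)\log p)$ there is a $G$ that preserves squared norms to within a factor $1\pm\delta/2$ on all the corresponding coordinate subspaces. Fix this $G$. For small $\varepsilon$, polarization gives
$$|(Xv)^TXv'-(\Lambda v)^T\Lambda v'|\le\delta\|\Lambda v\|\|\Lambda v'\| \tag{7}$$
whenever $v$ and $v'$ are supported on a common set of size at most $2k$.

### C.2 Decomposing the Residual

Fix $\beta^*$ and a $k$-set $S\ne S^*$, and put $U=S\cup S^*$. Let $v$ be $\beta^*$ minus the least-squares fit on $S$. Rescale $\beta^*$ so that $z=\Lambda v$ has norm one.

Call a node *full* if it contains at least $6r$ elements of $S$. The root is full. A *core* is a full node with no full child. A *pendant* is a node that is not full but has a full sibling. Cores and pendants are called *blocks*. They partition the leaves, and each contains fewer than $12r$ elements of $S$.

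For each node $x$, choose $R_x\subset U\cap x$ of size $\min\{r,|U\cap x|\}$. For a core, choose it inside $S$. For any other full node, copy the set of a full child.

Let $\pi_x$ be the unique vector supported on $R_x$ with $M_x\pi_x=M_xv$. Then $\|\pi_x\|=O(\varepsilon^{-\ell(x)})$. For an internal node $x$ with children $x_0,x_1$, put
$$w_x=\pi_{x_0}+\pi_{x_1}-\pi_x .$$
Telescoping gives $v=\pi_{\rm root}+\sum_xw_x$.

The vector $w_x$ is supported in $x$ and has zero moments there. So $\Lambda w_x$ vanishes except strictly below $x$. At $x_0$ and $x_1$ it equals $z$ up to $O(\varepsilon)$, and at deeper nodes it is $O(\varepsilon)$.

For a set $\mathcal X$ of internal nodes, write $w(\mathcal X)=\sum_{x\in\mathcal X}w_x$. Let $z(\mathcal X)$ be the restriction of $z$ to the children of nodes in $\mathcal X$. We have shown that
$$\Lambda w(\mathcal X)=z(\mathcal X)+O(\varepsilon). \tag{8}$$

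For a block $Z$, let $\mathcal X_Z$ consist of the internal nodes contained in $Z$, together with the parent of $Z$ if $Z$ is a pendant. These sets are disjoint. For a core $Q$, and for a pendant $P$ with parent $x$ and sibling $x'$,
$$w(\mathcal X_Q)=v|_Q-\pi_Q,\qquad w(\mathcal X_P)=v|_P+\pi_{x'}-\pi_x . \tag{9}$$
Here $\pi_{x'}-\pi_x$ is supported on $R_{Q'}$ for some core $Q'\subset x'$, and it has norm $O(\varepsilon^{-\ell(Q')})$.

Let $\mathcal X_{\rm all}=\bigcup_Z\mathcal X_Z$. Every other internal node has two full children, so $v-w(\mathcal X_{\rm all})$ is supported on $S$. Since $Xv\perp\langle X_S\rangle$, it follows that $\|Xw(\mathcal X_{\rm all})\|\ge\|Xv\|$. By (7) and (8),
$$\|z(\mathcal X_{\rm all})\|^2\ge\frac{1-\delta}{1+\delta}-O(\varepsilon). \tag{10}$$

### C.3 Grouping the Pieces into Swaps

**Lemma 9.** *There are sets $\mathcal X_1,\dots,\mathcal X_L\subset\mathcal X_{\rm all}$ covering each node of $\mathcal X_{\rm all}$ between $1$ and $361$ times, with the following property. For each $l$, there are an $m$-neighbor $S_l\subset U$ of $S$ and a vector $u_l$ supported on $U$ such that*
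$$\Lambda u_l=z(\mathcal X_l)+O(\varepsilon),\qquad\mathcal L(S_l)\le\|X(v-u_l)\|^2 .$$

*Proof.* For a block $Z$, put $\sigma(Z)=|S\cap Z|-|S^*\cap Z|$. These numbers sum to zero. Let $\Sigma$ be the sum of the positive ones.

*Jobs.* We first split $\mathcal X_{\rm all}$ into sets called jobs. If $\sigma(Z)\ge-5r$, then $\mathcal X_Z$ is one *whole job*. In this case $|S^*\cap Z|<17r$.

If $\sigma(Z)<-5r$, split $\mathcal X_Z$ into *partial jobs* as follows. Give weight one to each leaf in $U\cap Z$ and weight zero to the other leaves. Going upward inside $Z$, give each node the sum of its children's weights. Whenever this sum is at least $2r$, form a job from the unassigned internal nodes of that subtree, and reset the node's weight to $r$. The nodes of $\mathcal X_Z$ left at the end form one last job.

A weight is less than $4r$ before it is reset. By telescoping, each partial job $\mathcal Y$ therefore satisfies $|\operatorname{supp}w(\mathcal Y)\setminus S|\le5r$. Each reset removes weight at least $r$. So the number of partial jobs from $Z$ is at most
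$$\frac{|U\cap Z|}r+1\le\frac{25r+|\sigma(Z)|}r\le\frac{6|\sigma(Z)|}r .$$

*Demand and supply.* A partial job has *demand* $5r$. A whole job with $\sigma(Z)<0$ has demand $|\sigma(Z)|$. The total demand is at most $30\Sigma$.

A whole job with $\sigma(Z)>0$ has *supply* $\sigma(Z)$, with one exception. A core $Q$ with $|S^*\cap Q|<r$ has supply $|S\cap Q|-r$, which is at least $5r$ and at least $\frac56\sigma(Q)$. Each supply lies between $1$ and $12r$, and the total supply $Y$ is at least $\frac56\Sigma$.

Put $b=\min\{5r,Y\}$. Every demand is at most $b$. Indeed, if there is an exceptional core then $b=5r$, and otherwise $Y=\Sigma$.

*The sets $\mathcal X_l$.* Each job without demand is one of the sets $\mathcal X_l$. If $Y=0$, there are no other jobs.

If $Y>0$, merge the demanding jobs into *bundles* of total demand at most $b$, until no two bundles can be merged. The total demand is at most $36Y$, so there are at most $72Y/b$ bundles.

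Form disjoint *teams* of supplying jobs, adding jobs to a team until its supply reaches $b$. If $b=Y$, there is one team. If $b=5r$, there is at least one team, each has supply below $17r$, and less than $5r$ is left over. In both cases there are at least $Y/(5b)$ teams.

We can therefore assign a team to each bundle, using each team at most $360$ times. Each bundle together with its team forms a further set $\mathcal X_l$. Every $\mathcal X_l$ consists of at most $10r$ jobs, and its supply is at least its demand.

*The neighbors.* Consider $v-w(\mathcal X_l)$. By (9), it vanishes on each pendant whose whole job is in $\mathcal X_l$. On each core $Q$ whose whole job is in $\mathcal X_l$, it is supported on $R_Q$ and has norm $O(\varepsilon^{-\ell(Q)})$.

For each such core, choose an $r$-set $R'_Q\subset U\cap Q$ containing as many elements of $S^*$ as possible. Replace the part on $R_Q$ by the vector on $R'_Q$ with the same moments. The change has zero moments on $Q$, so its image under $\Lambda$ is $O(\varepsilon)$. Call the resulting vector $v-u_l$. By (8), $\Lambda u_l=z(\mathcal X_l)+O(\varepsilon)$.

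The vector $\beta^*-(v-u_l)$ is supported on the set obtained from $S$ by the following changes:

1. In each pendant $P$ whose whole job is in $\mathcal X_l$, replace $S\cap P$ by $S^*\cap P$.
2. In each core $Q$ whose whole job is in $\mathcal X_l$, replace $S\cap Q$ by $(S^*\cap Q)\cup R'_Q$.
3. For each partial job $\mathcal Y$ in $\mathcal X_l$, add $\operatorname{supp}w(\mathcal Y)\setminus S$.

Supply covers demand, so this set has at most $k$ elements. At most $10r\cdot17r\le m$ of them lie outside $S$. Padding it with elements of $S$ gives $S_l$. ∎

### C.4 Some Swap Lowers the Loss

Put $E=\sum_l\|z(\mathcal X_l)\|^2=z^T\sum_lz(\mathcal X_l)$. The covering property gives $E\ge\|z(\mathcal X_{\rm all})\|^2$ and $\|\sum_lz(\mathcal X_l)\|\le361$. By Lemma 9, (7) and (10),
$$\begin{aligned}\sum_l\big(\mathcal L(S_l)-\mathcal L(S)\big)&\le-2(Xv)^TX\sum_lu_l+\sum_l\|Xu_l\|^2\\&\le-2E+722\delta+(1+\delta)E+O(\varepsilon)\\&\le-\frac{(1-\delta)^2}{1+\delta}+722\delta+O(\varepsilon).\end{aligned}$$
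This is negative for small $\varepsilon$, uniformly in $S$ and $\beta^*$. So $S$ is not an $m$-trap. ∎

## Appendix D. Proof of Theorem 5

Suppose that $X$ has no $m$-trap. By Lemma 10, every $2k$ columns are independent. Fix $j>k$ and write $g=g_j$. We claim that
$$g(q,a)\le g(q,a-1)+2g(q,m-1)\qquad\text{for } m\le a\le q-1 . \tag{11}$$

Let $v$ attain $g(q,a)$, with $\|Xv\|=1$. As in Section B.1, we may assume that $W=C_q\cup(\operatorname{supp}v\setminus\{j\})$ has $k+a$ elements. Choose $A\subset W\setminus C_q$ of size $a$, put $S=W\setminus A$, and choose $I\subset S\setminus C_q$ of size $a+1$. Let $S'$ and $v'$ be given by Lemma 11. Note that $C_q\subset S'$.

If $j\notin S'$, then $v'\in\mathcal V_{\{j\}}(q,a)$, $v'_j=v_j$ and $\|Xv'\|<1$. This contradicts maximality. So $j\in S'$, which implies
$$v'\in\mathcal V_{\{j\}}(q,a-1),\qquad v-v'\in\mathcal V_{\{j\}}(q,m-1).$$
Since $\|X(v-v')\|\le2$, the triangle inequality gives (11).

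Summing (11) over $a$ gives $g(q,q-1)\le2k\,g(q,m-1)$. For $q\ge2m$ and $q'=\min\{k,2q-m\}$, (2) gives $g(q',m-1)\le g(q,q-1)$. Start from $q=2m$ and alternate these two inequalities. Each round doubles $q-m$ until $q=k$, so
$$g_j(k,k-1)\le\Gamma\,g_j(2m,m-1),\qquad\Gamma=(2k)^{2+\log_2k}. \tag{12}$$

Let $v^j$ attain $g_j(2m,m-1)$. It has fewer than $3m$ nonzero entries outside $\{j\}\cup C_{2m}$. Join distinct $i,j>k$ if $v^j_i\ne0$ or $v^i_j\ne0$. This graph has average degree at most $6m-2$. By Turán's bound, it has an independent set $K$ with $|K|\ge(p-k)/(6m)$.

Put $t=\lfloor k/(6m)\rfloor$. For each $t$-subset $J\subset K$, let $y_J=\sum_{j\in J}Xv^j$, so that $\|y_J\|\le t$. If $j\in J\setminus J'$, then $\sum_{i\in J}v^i-\sum_{i\in J'}v^i$ is $2k$-sparse, and its $j$th entry has modulus $g_j(2m,m-1)$. By (12), $\|y_J-y_{J'}\|\ge1/\Gamma$. Lemma 12(a) now gives
$$\left(\frac p{2k}\right)^t\le\binom{|K|}t\le(1+2t\Gamma)^n .$$
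The theorem follows because $t\ge k/(12m)$, $\log(1+2t\Gamma)=O(\log^2k)$, and $n\ge2k$. ∎

## Appendix E. Auxiliary Lemmas

In the first two lemmas, $m\le d\le k$, and $X$ has no $m$-trap with at most $d$ errors.

**Lemma 10.** *Every $k+d$ columns of $X$ are linearly independent.*

*Proof.* Suppose that $Xv=0$ with $1\le|\operatorname{supp}v|\le k+d$. Choose a $k$-set $S$ such that $D=\operatorname{supp}v\setminus S$ has between $1$ and $d$ elements. Let $\beta^*$ equal $v$ on $D$, one on $k-|D|$ elements of $S$, and zero elsewhere. Then $\mathcal L(S)=0$, so $S$ is a trap with $|D|$ errors. ∎

**Lemma 11.** *Let $|S|=k$, and let $v$ be such that $D=\operatorname{supp}v\setminus S$ has between $1$ and $d$ elements. Let $I\subset S$ with $|I|=|D|$. Then there are an $m$-neighbor $S'\supset S\setminus I$ of $S$ and a vector $v'$ such that*
$$\|Xv'\|<\|Xv\|,\qquad\operatorname{supp}v'\subset D\cup S',\qquad\operatorname{supp}(v'-v)\subset S\cup S' .$$

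*Proof.* Let $\beta^*$ equal $v$ on $D$, a number $M>0$ on $S\setminus I$, and zero elsewhere. It has exactly $k$ nonzero entries, and $\mathcal L(S)\le\|Xv\|^2$ for every $M$.

Suppose that an $m$-neighbor $S'$ omits an element of $S\setminus I$. The columns in $S\cup S'$ are independent by Lemma 10, so $\sum_{i\in S\setminus I}X_i\notin\langle X_{S'}\rangle$. Hence $\mathcal L(S')\to\infty$ as $M\to\infty$. Fix $M$ so large that no such neighbor improves on $S$.

Since $S$ is not a trap, some $m$-neighbor $S'\supset S\setminus I$ has smaller loss. Take $v'$ to be $\beta^*$ minus the least-squares fit on $S'$. ∎

The last lemma collects two standard facts. Part (a) is a comparison of volumes, and part (b) is in Davidson and Szarek (2001).

**Lemma 12.**

*(a) A ball of radius $R$ in $\mathbb R^N$ contains at most $(1+2R/\rho)^N$ points at mutual distance at least $\rho$.*

*(b) Let $s\le n$. With probability at least $1-2e^{-n\tau^2/2}$, all singular values of an $n\times s$ matrix with independent $N(0,1/n)$ entries lie within $\sqrt{s/n}+\tau$ of $1$.*
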